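# Geared inequalities and total dual integrality in claw-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geared inequalities of Galluccio, Gentile and Ventura extend Edmonds' description of the matching polytope to a large class of claw-free graphs. We ask whether they also extend the theorem of Cunningham and Marsh that Edmonds' system is totally dual integral.

Let $G$ be a connected claw-free graph that is not quasi-line and has stability number at least four. We prove that nonnegativity, rank and multiple geared rank inequalities, together with inequalities of the form $2x(K)+x(U)\le r$ with $r\in\{2,3\}$, form a totally dual integral system defining the stable set polytope of $G$. The inequalities with $r=3$ can be omitted if $G$ has no 1-join. In particular, every nontrivial facet has coefficients in $\{0,1,2\}$, which was previously known only in the absence of 1-joins. The proof uses the structure theorem of Chudnovsky and Seymour and needs no computer enumeration.

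*Key words:* stable set polytope, gear composition, total dual integrality, claw-free graphs.

## 1. Introduction

The *stable set polytope* $STAB(G)$ of a graph $G=(V,E)$ has as vertices the incidence vectors of the sets of pairwise nonadjacent nodes. By linear programming duality, every linear system defining $STAB(G)$ gives a min-max formula for the maximum weight of a stable set. The formula is combinatorial when the system is *totally dual integral* (TDI), that is, when the dual program has an integral optimum for every integral weight vector. For line graphs a defining system was found by Edmonds [6], and Cunningham and Marsh [5] proved that it is TDI.

Edmonds' description has been extended in several steps to *claw-free* graphs, in which no node has three pairwise nonadjacent neighbours. Cook (see [17]) treated the graphs with stability number two. *Quasi-line* graphs, in which every neighbourhood is the union of two cliques, were settled in [3, 7]. Galluccio, Gentile and Ventura [9, 10] introduced the *gear composition*, which replaces an edge by two interlocked 5-wheels and produces facets with coefficient 2 on the hubs. They conjectured that rank, lifted 5-wheel and multiple geared rank inequalities suffice for claw-free graphs that are not quasi-line, have stability number at least four and have no 1-join. They obtained the description of this class in [11].

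The hypothesis on 1-joins cannot simply be dropped. Pietropaoli and Wagler [16] found further facets, supported by subgraphs with stability number three. Claw-free graphs with stability number three can have facets with arbitrarily many different coefficients [15], so these results do not bound the coefficients when 1-joins are present. See [1, 14] for surveys.

Here we ask whether the geared inequalities give an *integral* min-max theorem. To our knowledge this has not been considered. The answer is positive, and the proof also determines what must be added for 1-joins.

**Theorem 1.1.** *Let $G$ be a connected claw-free graph that is not quasi-line and has $\alpha(G)\ge4$. Then $STAB(G)$ is defined by the following system, and this system is TDI:*

- *nonnegativity inequalities;*
- *rank inequalities $x(U)\le\alpha(G[U])$;*
- *multiple geared rank inequalities (Definition 2.6);*
- *inequalities $2x(K)+x(U)\le2$, where $K$ is a clique completely joined to $U$ and $\alpha(G[U])\le2$;*
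- *inequalities $2x(K)+x(U)\le3$, where $K$ is a clique disjoint from $U$, $\alpha(G[U])\le3$, and the non-neighbours in $U$ of each node of $K$ form a clique.*

*If $G$ has no 1-join, the last family may be omitted.*

Thus every facet of $STAB(G)$ other than a nonnegativity constraint has coefficients in $\{0,1,2\}$. No bound on the coefficients holds for quasi-line graphs [12] or for claw-free graphs with stability number three [15]. The system is not minimal, and we do not characterize which of its members define facets.

The proof takes two results from the literature: the theorem of Cunningham and Marsh, and the structure theorem of Chudnovsky and Seymour [4]. It does not use the linear descriptions of [10, 11]. Replacing one side of a small separation by a weighted gadget is an established idea [2, 8, 13], as is the reduction of homogeneous pairs of cliques [7]. We need versions of both that preserve integrality.

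Section 2 introduces irreducible weightings, which play for TDI systems the role that facets play for linear descriptions. Section 3 studies the gear composition of an arbitrary graph. Section 4 treats the graphs that occur behind a 1-join, and Section 5 proves Theorem 1.1.

We write $u\sim v$ if $u$ and $v$ are adjacent, $N(v)$ for the neighbourhood of $v$, and $\chi^U$ for the incidence vector of $U$. A *weighting* is a vector $w\in\mathbb Z_+^V$. Its *value* $\alpha(w)$ is the maximum weight of a stable set, and a stable set attaining it is a *root*. A *triad* is a stable set of size three.

A clique $A$ is *simplicial* if $N(a)\setminus A$ is a clique for each $a\in A$. An edge $e=v_1v_2$ of a graph $H$ is *simplicial* if the sets $K_i=N(v_i)\setminus\{v_1,v_2\}$ are cliques, possibly empty. The graph $H^e$ is obtained by subdividing $e$ with a node $t$. A *1-join* is a partition $(A_1,B_1,A_2,B_2)$ of $V$ in which $A_1\cup A_2$ is a clique, $B_1,B_2\neq\emptyset$, and every edge between $A_1\cup B_1$ and $A_2\cup B_2$ joins $A_1$ to $A_2$.

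## 2. Irreducible weightings and geared inequalities

**Definition 2.1.** *A nonzero weighting $w$ of value $D$ is* reducible *if $w\le\pi+\pi'$ for weightings with $\alpha(\pi)\le\rho$ and $\alpha(\pi')\le D-\rho$, where $\rho$ is an integer and $0<\rho<D$. Otherwise it is* irreducible.

By decreasing $\pi$ and $\pi'$ we may require $w=\pi+\pi'$. Hence irreducibility depends only on the subgraph induced by the support. Moreover, every weighting has a *decomposition* as a sum of irreducible weightings whose values add up to its own. A root of the sum is then a root of each term.

Consequently, a family of valid inequalities forms, with nonnegativity, a TDI system defining $STAB(G)$ as soon as every irreducible $w$ is *dominated* by a member $\pi^Tx\le\pi_0$, meaning that $w\le\pi$ and $\pi_0=\alpha(w)$.

The theorem of Cunningham and Marsh [5] states that integral edge weights of a multigraph can be covered by a multiset of stars and edge sets of odd node sets whose total cost is the maximum weight of a matching. A star costs 1 and an odd set $W$ costs $(|W|-1)/2$. So irreducible weightings of line graphs of multigraphs are 0/1.

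**Lemma 2.2.** *Let $w$ be irreducible of value $D$.*

*(a) Let $\pi$ be a weighting and $\rho$ a positive integer such that every stable set $S$ in the support of $w$ satisfies*
$$\pi(S)\le\rho\quad\text{and}\quad w(S)-\pi(S)\le D-\rho. \tag{1}$$
*Then $D=\rho$ and $w\le\pi$.*

*(b) If $D\ge2$, every clique is missed by a root.*

*(c) If $D\ge2$, the endnodes of a simplicial edge have equal weights.*

*(d) If the support contains no triad, then $D\le2$.*

*(e) If $D=2$ and $w_h=2$, then $h$ is adjacent to all other nodes of the support, and these are not covered by two cliques.*

When (1) holds we say that $\pi$ *splits off with bound $\rho$*.

*Proof.* For (a), take $\pi'=(w-\pi)^+$ in Definition 2.1. For (b), a clique meeting every root splits off with bound 1. For (c), take a root $S$ missing $K_1\cup\{v_1\}$. Then $(S\setminus\{v_2\})\cup\{v_1\}$ is stable, so $w_{v_1}\le w_{v_2}$, and symmetry gives equality.

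For (d), the nodes of weight greater than $D/2$ form a clique $K$. If $D$ is odd, $K$ meets every root. If $D$ is even and $U$ is the set of nodes of weight $D/2$, then $2\chi^K+\chi^U$ splits off with bound 2.

For (e), a node of weight $D$ has no non-neighbour in the support. If two cliques covered the support, adding the nodes of weight 2 to both would show that $w$ is reducible. ∎

Two disjoint cliques $U_1,U_2$ form a *homogeneous pair* if every other node is adjacent to all or none of $U_1$, and to all or none of $U_2$. Given $w$, let $m_i$ be the largest weight in $U_i$ and $m$ the largest weight of a stable subset of $U_1\cup U_2$.

To *reduce* the pair, replace $U_i$ by a clique $\{u_i,u_i'\}$ with the same outside neighbours and with weights $m_i$ and $m-m_{3-i}$. The only edges between the two new cliques are $u_1u_2$ and, optionally, $u_1'u_2'$. If $U_2=\emptyset$, so that $U_1$ is a clique of twins, we replace $U_1$ by a single node of weight $m_1$.

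**Lemma 2.3.** *Reducing a homogeneous pair preserves the value and the numbers $m_1,m_2$. It turns an irreducible weighting into an irreducible weighting.*

*Proof.* The value depends on the pair only through $(m_1,m_2,m)$, and monotonically. Since $\max(m_1,m_2)\le m\le m_1+m_2$, the reduction preserves this triple.

Suppose that the new weighting is reducible, as $\pi^1+\pi^2$, and let $(m_1^j,m_2^j,m^j)$ be the triple of $\pi^j$. Give $\pi^j$ a set of $m^j$ slots. Mark $m_1^j$ of them with 1 and $m_2^j$ of them with 2, so that every slot has a mark. List all $m^1+m^2\ge m$ slots, starting with those marked only 1 and ending with those marked only 2.

Let $u\in U_1$ take the first $w_u$ slots and $u\in U_2$ the last $w_u$. Nodes of $U_i$ take only slots marked $i$, and nonadjacent nodes take disjoint sets. Define $\pi^j_u$ as the number of slots of $\pi^j$ taken by $u$. The triples do not increase, so $w$ is reducible. ∎

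**Definition 2.4.** *A* strip *is a graph $L$ with two disjoint cliques $A_1,A_2$, its* ends. *The remaining nodes form its* middle. *For a simplicial edge $e=v_1v_2$ of $H$, the graph $(H,L,e)$ is obtained from $H-\{v_1,v_2\}$ and $L$ by joining $A_i$ completely to $K_i$ for $i=1,2$.*

**Definition 2.5.** *An* extended gear *is a strip with ends $\{p_1,p_2\}$ and $\{q_1,q_2\}$, whose middle consists of four nodes $m_{ij}$, $i,j\in\{1,2\}$, and two cliques $\Omega_1,\Omega_2$ of* hubs. *Its nonadjacent pairs are:*

- *the pairs inside each set $\{p_i,q_j,m_{ij}\}$;*
- *$m_{11}m_{22}$ and $m_{12}m_{21}$;*
- *$p_ih$ for $h\in\Omega_2$, and $q_jh$ for $h\in\Omega_1$;*
- *an arbitrary set of pairs between $\Omega_1$ and $\Omega_2$.*

*Each node other than a hub may be replaced by a clique of twins, possibly empty.*

The gear $B$ of [9, 10] has two adjacent hubs $h_1,h_2$ and lacks $m_{12},m_{21}$. In the notation used there, $(p_1,p_2,q_1,q_2,m_{11},m_{22})=(d_1,b_1,d_2,b_2,c,a)$, and $(H,B,e)$ is the gear composition.

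**Definition 2.6.** *A* geared pattern *is a weighting of an extended gear that equals 1 off the hubs and is at most 2 on every stable set of hubs.*

*Let $G$ arise from $H$ by replacing $k$ disjoint simplicial edges by extended gears, with geared patterns $\gamma^1,\dots,\gamma^k$. Let $U\subseteq V_H$ contain the endnodes of these edges. Then*
$$x(U\cap V_G)+\sum_{i=1}^k(\gamma^i)^Tx\le\alpha(H[U])+2k \tag{2}$$
*is a* multiple geared rank inequality.

A geared pattern is at most 2 on stable sets of the middle and at most 3 on all stable sets, so (2) is valid. For the gear $B$, with both hubs given weight 2, these are the proper geared inequalities of [10] and their iterates.

**Example 2.1.** The following wedge, in the sense of Giles and Trotter [12], illustrates the observation of [16]. Take nodes $a,p,q,u,v,h,y,z$, with all pairs adjacent except those inside $\{a,p,q\}$ and
$$vq,\ up,\ ha,\ hy,\ hz,\ yv,\ zu,\ yp,\ zq.$$
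The only triad is $\{a,p,q\}$, the graph is claw-free, and $N(v)$ is a 5-hole. The triad and the first seven listed pairs are linearly independent roots of
$$2(x_u+x_v+x_h)+x_a+x_p+x_q+x_y+x_z\le3.$$

Join an endnode of a new three-node path to the simplicial clique $\{a,y,z\}$. The resulting graph satisfies the hypotheses of Theorem 1.1. The inequality still defines a facet, because the root $\{v,q\}$ misses that clique. It is not of the form (2), since among three hubs of coefficient 2 in one gear two would be twins in the support. So the last family of Theorem 1.1 is needed. □

## 3. Gear composition of totally dual integral systems

In this section $H$ is an arbitrary graph with a simplicial edge $e$. We prove the following integral counterpart of the composition theorem of [10].

**Theorem 3.1.** *Suppose that nonnegativity and rank inequalities form TDI systems defining $STAB(H)$ and $STAB(H^e)$. Then nonnegativity, rank and 5-wheel inequalities, together with the inequalities (2) for the gear $B$, form a TDI system defining $STAB(H,B,e)$.*

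The proof has three steps. Subsection 3.1 reduces the problem to two graphs built from the strip alone. Subsection 3.2 handles two simple classes of graphs, and Subsection 3.3 handles the gear.

### 3.1. Replacing an edge by a strip

A strip $L$ has two *closures*. The graph $L^1$ has an added node $z$ joined to $A_1\cup A_2$. The graph $L^2$ has two added adjacent nodes $z_1,z_2$, with $z_i$ joined to $A_i$. We call $L$ *tame* if every irreducible weighting of either closure is at most 1 on the added nodes.

Let $G=(H,L,e)$ and $R=G-L$. Throughout this subsection $w$ is an irreducible weighting of $G$, of value $D\ge2$, that is nonzero on both $L$ and $R$. Subscripts $L$ and $R$ denote restrictions. For $i,j\in\{0,1\}$, let $\alpha_{ij}$ be the maximum weight of a stable set of $L$ that misses $A_1$ if $i=0$ and misses $A_2$ if $j=0$.

**Lemma 3.2.** *For some integers $b\ge0$ and $\delta\ge1$, the vector $(\alpha_{00},\alpha_{10},\alpha_{01},\alpha_{11})$ equals*
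$$\text{(I)}\ \ (b,\,b+\delta,\,b+\delta,\,b+\delta)\qquad\text{or}\qquad\text{(II)}\ \ (b,\,b,\,b,\,b+\delta).$$
*In particular, both ends are nonempty.*

*Proof.* A root missing the clique $A_1\cup K_1$ shows that $\alpha_{1j}=\alpha_{0j}$ for some $j$. Likewise $\alpha_{i1}=\alpha_{i0}$ for some $i$. Since $\alpha_{ij}$ is monotone, this gives (I) if $\alpha_{10}+\alpha_{01}\ge\alpha_{00}+\alpha_{11}$ and (II) otherwise, with $\delta\ge0$. If $\delta=0$, then $D=\alpha(w_L)+\alpha(w_R)$ and $w$ is reducible. ∎

In case (I), extend $w_R$ to a weighting $w'$ of $H$, and $w_L$ to a weighting $\hat w$ of $L^1$, by giving weight $\delta$ to $v_1,v_2,z$. In case (II), extend them to $H^e$ and $L^2$ by giving weight $\delta$ to $v_1,t,v_2,z_1,z_2$. Then $\alpha(\hat w)=b+\delta$. Moreover $\alpha(w')$ equals $D-b$ in case (I) and $D-b+\delta$ in case (II).

**Theorem 3.3.** *If $L$ is tame, then $w'$ is irreducible. If moreover $\delta=1$, then $\hat w$ is irreducible.*

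*Proof.* Take decompositions $w'=\sum_j\pi^j$ and $\hat w=\sum_k\omega^k$. We first show that each term is constant on the added nodes. By Lemma 2.2(c) we need only consider terms of value 1. These are cliques meeting all roots.

Let $S$ be a root of $w$ missing $A_1\cup K_1$.

- In case (I), $S$ misses $K_2$, since otherwise its part in $L$ could be improved from $\alpha_{00}$ to $\alpha_{10}$. So $S_R\cup\{v_2\}$ is a root of $w'$ missing $K_1\cup\{v_1\}$.
- In case (II), $w(S_R)\ge D-b$. So $S_R\cup\{t\}$ and $S_R\cup\{v_1\}$ are roots of $w'$, and they miss $K_1\cup\{v_1\}$ and $\{t,v_2\}$ respectively. Also, $z_2$ with a heaviest stable set of the middle is a root of $\hat w$ missing $A_1\cup\{z_1\}$.

Together with the symmetric statements, this excludes every clique that is not constant on the added nodes.

Let $\lambda_j$ be the common weight of the added nodes in $\pi^j$, so that $\sum_j\lambda_j=\delta$. By tameness, exactly $\delta$ terms $\omega^k$ have weight 1 on the added nodes, and the others have weight 0. Assign $\lambda_j$ of the former to $\pi^j$. Let $\sigma^j$ be the weighting of $G$ that equals $\pi^j$ on $R$ and the sum of the assigned terms on $L$. Put $c=1$ in case (I) and $c=2$ in case (II). We claim that
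$$\alpha(\sigma^j)\le\alpha(\pi^j)+\sum_{k\text{ assigned to }j}\big(\alpha(\omega^k)-c\big). \tag{3}$$

Let $S$ be any stable set of $G$. In case (I), if $S$ meets $A_i$ we can add $v_i$ to $S_R$, and if it meets neither end we can add $z$ to $S_L$. In case (II), if $S$ meets both ends we can add $v_1,v_2$ to $S_R$. Otherwise we can add $t$ to $S_R$ and some $z_i$ to $S_L$. This proves (3).

The right-hand side of (3) is positive, because $\alpha(\pi^j)\ge\max(1,c\lambda_j)$. These right-hand sides and the values of the unassigned terms add up to $\alpha(w')+\alpha(\hat w)-c\delta=D$. The corresponding weightings add up to $w$. Since $w$ is irreducible, there is only one term $\pi^j$ and no unassigned term. ∎

### 3.2. Two auxiliary classes

A *linear interval graph* has nodes $1,\dots,n$ such that, whenever $i<j<k$ and $i\sim k$, the node $j$ is adjacent to both. A *folded interval graph* is obtained from one by joining an initial segment $A^+$ completely to a disjoint final segment $A^-$, both segments being cliques.

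**Lemma 3.4.** *Irreducible weightings of folded interval graphs are 0/1.*

*Proof.* Let $w$ be irreducible of value $D$. Let $\ell(i)$ be the largest $j<i$ not adjacent to $i$ before folding, or 0 if there is none. Let $f(i)$ and $g(i)$ be the maximum weights of stable subsets of $\{1,\dots,i\}\setminus A^+$ and $\{1,\dots,i\}\setminus A^-$.

Form a walk on $\mathbb Z$ from $n+1$ blocks of unit steps. For $i\le n$, block $i$ has $f(i)-f(i-1)$ steps down and $g(i)-g(i-1)$ steps up. The last block brings both totals to $D$. Give node $i$ the segment formed by blocks $\ell(i)+1,\dots,i$, extended to the end of the walk if $i\in A^-$.

Both endpoints of these segments are nondecreasing in $i$, and nonadjacent nodes have disjoint segments. The segment of $i$ has at least $w_i$ steps down if $i\notin A^+$, and at least $w_i$ steps up if $i\notin A^-$.

A *level* is a nonempty set consisting of all steps between two given consecutive integers. It has an even number $2k$ of steps, and these numbers $k$ add up to $D$. Place the steps of a level in order on a circle, with an extra point $*$ between the last and the first. Let the arc $I_i$ consist of the steps in the segment of $i$, together with $*$ if $i\in A^+\cup A^-$. Nonadjacent nodes have disjoint arcs, so the weighting $i\mapsto\lfloor|I_i|/2\rfloor$ has value at most $k$.

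The sum of these weightings over all levels is at least $w$. Indeed, within a segment, the numbers of up and down steps of each level differ by at most one, and all nonzero differences have the same sign. So the sum is the smaller of the two step counts of the segment if $i\notin A^+\cup A^-$, and the larger one otherwise. By irreducibility there is only one level. The circle thus has $2D+1$ points, and $w_i\le\lfloor|I_i|/2\rfloor$.

Suppose that some weight is at least 2. Let $i$ be the first node with $|I_i|\ge4$, and let $s_1,\dots,s_4$ be the first four points of its arc. The nodes whose arcs contain $s_4$ form a clique $Q$. An arc containing $s_3$ but not $s_4$ belongs to an earlier node, so it equals $\{s_1,s_2,s_3\}$.

Deleting $s_3$ and $s_4$ therefore lowers $\lfloor|I_j|/2\rfloor$ by at most one for $j\in Q$, and not at all for $j\notin Q$. As $2D-1$ points remain, $\chi^Q$ splits off with bound 1. Hence $D=1$, a contradiction. ∎

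**Lemma 3.5.** *Let $aa'$ be a simplicial edge whose common non-neighbours form a clique $C$. Every irreducible weighting with $w_a>0$ has value at most 2. It is 0/1 if $a$ and $a'$ have no common neighbour.*

*Proof.* Let the value be $D\ge2$, so that $w_a=w_{a'}=\lambda$, and restrict the graph to the support. If $C=\emptyset$, then $D=2$ by Lemma 2.2(d). Assume $C\ne\emptyset$.

Put $C^*=\{c\in C:w_c=D-\lambda\}$ and $X=C\setminus C^*$. Let $K$ be the set of common neighbours of $a,a'$ that are adjacent to all of $C^*$. Put $\pi=\mathbb 1+\chi^K-\chi^X$.

A node adjacent to exactly one of $a,a'$ is adjacent to all of $C^*$, since otherwise there is a triad heavier than $D$. So the non-neighbours of a node of $C^*$ form a clique disjoint from $K$. The non-neighbours of a node of $K$ lie in $X$, and the nodes outside $C$ are covered by two cliques. Hence $\alpha(\pi)\le2$.

Nodes of $X$ have weight at most $D-2$. A node that is a root by itself lies in $K$. No pair $\{n,c\}$ with $c\in X$ and $n\notin K$ is a root: it is too light if $n\in\{a,a'\}$, it extends to a triad if $n$ is adjacent to just one of $a,a'$, and otherwise $c$ can be replaced by a node of $C^*$. So $\pi$ splits off with bound 2.

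The last assertion follows from Lemma 2.2(e), since a node of weight 2 would be $a$ or $a'$. ∎

### 3.3. The closures of a gear

**Theorem 3.6.** *Let $w$ be an irreducible weighting of a closure of an extended gear $L$. Then one of the following holds:*

*(i) $w$ is 0/1;*

*(ii) $w$ has value 2 and vanishes on the added nodes;*

*(iii) the closure is $L^1$, the value is 3, $w_z=1$, and $w_L$ is at most a geared pattern.*

*In particular, extended gears are tame.*

*Proof.* By Lemma 2.3 we may merge twins, and we regard missing nodes as having weight zero. Let the value be $D\ge2$. Let $\delta$ be the weight of the added nodes, which is well defined by Lemma 2.2(c). Put $b=D-\delta$. Every stable set of the middle has weight at most $b$. By symmetry assume $w_{p_1}\ge w_{p_2}$ and $w_{q_1}\ge w_{q_2}$.

**The closure $L^1$.** If $w_{p_1}<\delta$, the clique $A_2\cup\{z\}$ meets every root.

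If $w_{p_1}>\max(\delta,w_{p_2})$, the clique $\{p_1,m_{21},m_{22}\}\cup\Omega_1$ meets every root. Indeed, a stable set missing it is improved by adding $p_1$ and removing $p_2$ or $z$ if present.

Both possibilities contradict Lemma 2.2(b), and the same holds with the ends exchanged. Up to symmetry, two cases remain.

*Case 1: $w_{p_1}=\delta>w_{p_2}$.* We have $b\ge1$ by Lemma 2.2(d) and (e). Let $U$ consist of the nodes of positive weight in $\{z,p_1,q_1,q_2,m_{21},m_{22}\}\cup\Omega_1$ and the middle nodes of weight $b$.

The middle nodes of $U$ form a clique meeting every stable set of the middle that has weight $b$. So a triad in $U$ would be $\{p_1,q_j,m_{1j}\}$ with $w_{m_{1j}}=b$, which is heavier than $D$. Thus $\alpha(\chi^U)\le2$.

The weighting $w-\chi^U$ is at most $\delta-1$ on each of $z,p_1,p_2$, and at most $b-1$ on stable sets of the middle. This gives (1) with $\rho=2$ for stable sets missing $A_2$. A stable set of the support whose only node in $U$ is $q_j$ is not a root, because it is improved by adding $p_1$ and removing $p_2$ if present. So $\chi^U$ splits off with bound 2, and (i) holds.

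*Case 2: $w_{p_1}=w_{p_2}=\lambda\ge\delta$ and $w_{q_1}=w_{q_2}=\mu\ge\delta$.* If $\lambda\mu=0$, then $\delta=0$ and the support has no triad, so (ii) holds. If $\lambda+\mu=D$, all $m_{ij}$ have weight zero. After reducing $(\Omega_1,\Omega_2)$, the order $z,A_1,\Omega_1,\Omega_2,A_2$ gives a folded interval graph, so (i) holds.

Assume now $\lambda,\mu\ge1$ and $\lambda+\mu<D$. Put $\varepsilon=\min(\delta,1)$ and $\theta=D-\lambda-1-\varepsilon$, so that $0\le\theta\le b-2$. Among slots $1,\dots,b$, let $h\in\Omega_2$ take the first $w_h$ and $h\in\Omega_1$ the last $w_h$. Nonadjacent hubs take disjoint sets. Let $\pi_h$ be the number of slots taken by $h$ among $\theta+1,\theta+2$, and put
$$\pi_{p_i}=\pi_{m_{ij}}=1,\qquad\pi_{q_j}=\pi_z=\varepsilon.$$
A hub of $\Omega_2$ has $w_h\le D-\lambda$, so $\pi_h\le1+\varepsilon$. It follows that $\alpha(\pi)\le2+\varepsilon$.

The remainder $r=(w-\pi)^+$ satisfies the following bounds:

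- $r_h\le\theta$ for $h\in\Omega_2$;
- $r_h\le\max(w_h-2,\,b-\theta-2)\le D-\mu-2$ for $h\in\Omega_1$;
- $r_{m_{ij}}\le D-\lambda-\mu-1\le b-2$;
- $r(S)\le b-2$ for every stable set $S$ of the middle.

The last bound follows from the slots for hubs, and from the third bound when one node of a pair $m_{11}m_{22}$ or $m_{12}m_{21}$ has weight zero. Hence $\alpha(r)\le D-2-\varepsilon$, and $\pi$ splits off with bound $2+\varepsilon$. This gives (ii) if $\varepsilon=0$ and (iii) if $\varepsilon=1$.

**The closure $L^2$.** If $\delta=0$, then $w$ is also a weighting of $L^1$. So let $\delta\ge1$; we show (i). Every stable set of $L$ missing an end has weight at most $b$. Both ends meet the support, since otherwise $\{z_1,z_2\}$ meets every root. So $b\ge1$ and no hub has weight $b$.

If an end node, say $p_1$, has weight $b$, the middle of the support lies in the clique $\{m_{21},m_{22}\}\cup\Omega_1$. Lemma 3.5 applies.

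If some $m_{ij}$ has weight $b$, relabel it as $m_{22}$. Then $p_2,q_2,m_{11}$ have weight zero. In the remaining graph, $U_1=\Omega_1\cup\{m_{21}\}$ and $U_2=\Omega_2\cup\{m_{12}\}$ form a homogeneous pair. After reducing it, the order $z_1,p_1,U_1,m_{22},U_2,q_1,z_2$ gives a folded interval graph.

We may thus assume that all nodes of $L$ have weight at most $b-1$, so $b\ge2$. Suppose $w_{p_1}+w_{q_1}=D$. Then $w_{m_{11}}=0$. Every nonadjacent pair in the middle other than $m_{11}m_{22}$ consists of a non-neighbour of $p_1$ and a non-neighbour of $q_1$, so it has weight at most $2b-D\le b-1$. All stable sets of the middle therefore have weight at most $b-1$, and the incidence vector of $A_1\cup A_2\cup\{z_1,z_2\}$ splits off with bound 2.

Otherwise no pair is a root and every node has weight at most $D-2$. Then $\mathbb 1$ splits off with bound 3. ∎

*Proof of Theorem 3.1.* By hypothesis, the irreducible weightings of $H$ and $H^e$ are 0/1. Let $w$ be irreducible in $(H,B,e)$ and not 0/1. Then $w$ is nonzero on $B$.

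If $w$ vanishes outside $B$, it has value 2 by Theorem 3.6, and Lemma 2.2(e) shows that it is a 5-wheel inequality. Otherwise $w'$ is irreducible by Theorem 3.3. So $w'$ is 0/1, $\delta=1$, and $\hat w$ is irreducible. By Theorem 3.6 we are in case (I) with $b=2$, and $w$ is dominated by an inequality (2). ∎

## 4. Graphs with a simplicial clique

We now bound the values of the irreducible weightings that occur behind a 1-join. Given a positive weighting, call a node *anchored* if it lies in a root of size two, and *free* otherwise. The other node of such a root is a *partner*. A *sun* is a triad of anchored nodes.

Roots of a positive weighting are maximal stable sets. In particular, a partner of one node of a triad is adjacent to the other two.

**Theorem 4.1.** *Let $G$ be a claw-free graph whose nodes are partitioned into cliques $A,B,C$, with $A$ simplicial. Every positive irreducible weighting $w$ has value $D\le3$. If there is no sun, then $D\le2$.*

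In this section $B$ denotes one of these cliques, not the gear. The hypothesis is hereditary, so the bound $D\le3$ holds for all irreducible weightings.

*Proof.* Assume $D\ge3$. There is a triad by Lemma 2.2(d). So no single node is a root, since it would be the centre of a claw. We write triads in the order $A,B,C$.

A *base* is a root $\{s,t\}$ with $s\in B$ and $t\in C$. One exists, because some root misses $A$. The following observations also hold with $B$ and $C$ exchanged.

**Observation 1.** *Let $\{s,t\}$ be a base. Each $a\in A$ is adjacent to exactly one of $s,t$. Suppose $a\sim s$. Then $a$ is not adjacent to any non-neighbour of $s$ in $C$. Moreover, every triad $\{a,b,c\}$ has $c\not\sim s$. Hence $w_c\le w_t$, with strict inequality if $c$ is free.*

The first two statements follow from maximality of the base and simpliciality of $A$. If $c\sim s$, then $s$ is the centre of a claw.

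**Observation 2.** *Let $\{s,t\}$ be a base. Every anchored $c\in C$ with $c\not\sim s$ lies in a base.*

If its partner is some $a\in A$, then $a\sim s$ by maximality, so $a\not\sim t$. Hence $w_t\le w_c$, and $\{s,c\}$ is a base.

Call a triad $\{a,p,q\}$ a *bull*, with *nose* $a$, if $p$ and $q$ are anchored.

**Observation 3.** *Every bull $\{a,p,q\}$ has bases $\{v,q\}$ and $\{p,u\}$. Every triad $\{a,b,c\}$ through its nose has $w_b\le w_p$ and $w_c\le w_q$, with strict inequality for a free node.*

By Observations 1 and 2, one of $p,q$ lies in a base. Observation 2, applied to that base, puts the other in a base too. Since $a\sim u,v$, Observation 1 gives the inequalities.

**Step 1: there is a sun.** Suppose not, so that all noses are free. Fix a base $\{s,t\}$ and put
$$F=\{b\in B:b\not\sim t\}\cup\{c\in C:c\not\sim s\}.$$
Let $X$ consist of:

1. the free nodes of $F$ that lie in a triad;
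2. the free nodes of $(B\cup C)\setminus F$ that lie in a triad whose other node in $B\cup C$ is anchored;
3. the noses.

Every triad meets $F$ by Observation 1, and hence meets $X$.

Suppose that $b\in B$ is of the second kind, through a triad $\{a_0,b,c_0\}$. Since $b\sim t$, Observations 1 and 2 show that
$$a_0\sim s,\quad c_0\not\sim s,\quad\text{and there is a base }\{v,c_0\}\text{, with }v\sim a_0. \tag{4}$$

*Claim 1. A triad $\{a,b,c\}$ with $k$ nodes in $X$ has weight at most $D-k+1$.*

If $a$ is a nose, this follows from Observation 3. Otherwise we may assume $b,c\in X$ and $a\sim s$, so that $c\not\sim s$. If $b\in F$, then $\{a,b,t\}$ is a heavier triad. If $b\notin F$, use (4). By Observation 1, both $\{a_0,b,c\}$ and $\{a,b,c_0\}$ are triads. The first gives $w_c<w_{c_0}$, by Observation 1 for the base $\{v,c_0\}$. So the second is heavier than $\{a,b,c\}$.

*Claim 2. A nonadjacent pair in $X$ has weight at most $D-2$.*

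If the pair lies in a triad, use Claim 1. So assume that it is a maximal stable set.

Suppose that it contains the nose $a$ of a bull $\{a,p,q\}$, with base $\{v,q\}$, and that its other node is $b\in B$. Take a triad $\{a',b,c\}$. Maximality gives $q\sim b$ and $c\sim a$, and simpliciality gives $c\sim v$. This contradicts Observation 1 for the base $\{v,q\}$ and the triad $\{a',b,c\}$.

So the pair is $\{b,c\}$ with $b\in B$ and $c\in C$. As both nodes are free, it suffices to find a base $\{s',t'\}$ with $b\not\sim t'$ and $c\not\sim s'$. If $b,c\in F$, take $\{s,t\}$. Otherwise assume $b\notin F$, use (4), and take a triad $\{a',b',c\}$. Maximality gives $a'\sim b$, so $a'\not\sim c_0$ by simpliciality. Then $a'\sim v$ and $c\not\sim v$ by Observation 1. The base $\{v,c_0\}$ is as required.

The nodes of $X$ are free, and they have weight at most $D-2$ because they lie in triads. With Claims 1 and 2, this shows that $\mathbb 1-\chi^X$ splits off with bound 2. This contradicts $D\ge3$ and proves the second assertion of the theorem.

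**Step 2: every node of a sun has weight less than $D/2$.** Let $\{a,p,q\}$ be a sun, with bases $\{v,q\}$ and $\{p,u\}$. Let $h$ be a partner of $a$. Since $a\sim u,v$, we have $u\sim v$.

No node of $A$ is adjacent to both $p$ and $q$. So Observation 1 partitions $A$ into sets $A_0$, $Y$ and $Z$, whose neighbours in $\{p,q,u,v\}$ are $\{u,v\}$, $\{u,q\}$ and $\{v,p\}$ respectively. Weights in $Y$ are at most $w_q$, and weights in $Z$ are at most $w_p$.

The nodes of $A_0$ are twins. Indeed, let $b\in B$ be adjacent to one of them. Then $b\sim u$ and $b\not\sim q$, the latter to avoid a claw at $b$. To avoid a claw at $u$, the node $b$ is adjacent to all of $A_0$. The argument for $C$ is symmetric. Hence weights in $A_0$ are at most $w_a$, and
$$Q_a=A_0\cup(N(a)\setminus A)$$
is a clique.

We claim that every triad $\{a',b,c\}$ satisfies one of the following:

- **(T0)** $a'\in A_0$, $w_{a'}\le w_a$, $w_b\le w_p$ and $w_c\le w_q$;
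- **(TY)** $a'\in Y$, $w_b\le w_p$, $c\in Q_a$, $\{a',p,c\}$ is a triad, and $\min(w_{a'},w_c)\le w_a$;
- **(TZ)** the statement symmetric to (TY), with $a'\in Z$.

The first follows from Observation 1. Let $a'\in Y$. Observation 1 gives $b\not\sim u$, $b\not\sim a$ and $w_b\le w_p$. The absence of claws at $u$, $v$ and $c$ gives in turn $c\sim v$, $c\sim a$ and $c\not\sim p$. Finally $h\sim p$, so $h$ is not adjacent to both $a'$ and $c$. One of them therefore has weight at most $D-w_h=w_a$.

A root of type (TY) has $w_b=w_p$ and $w_{a'}+w_c\ge w_a+w_q$. It therefore satisfies
$$w_b=w_p,\qquad w_c\ge w_a,\qquad\max(w_{a'},w_c)\ge w_q. \tag{5}$$
A root of type (T0) has weights exactly $w_a,w_p,w_q$.

Let $V_>$ and $V_=$ be the sets of nodes of weight greater than $D/2$ and equal to $D/2$. Every node of $V_>$ is adjacent to all other nodes of $V_>\cup V_=$.

Suppose $w_a\ge D/2$. The clique $V_>\cup(V_=\cap Q_a)$ meets every root of size three, by (5). A root of size two inside $V_=$ contains $a$ or a neighbour of $a$. That node is too heavy to lie in $Y\cup Z$, so it lies in $Q_a$. The clique thus meets every root, a contradiction.

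Suppose $w_q\ge D/2$. Move nodes from $C$ to $B$ until $B$ is a maximal clique of $G-A$. The nodes $q,u$ stay in $C$, and the analysis above applies to the new partition. By (5) and its symmetric form, the set $V_>\cup(V_=\setminus B)$ meets every root. So it is not a clique, and there is a root $\{y,c\}\subseteq V_=$ with $y\in A$ and $c\in C$.

By its weight, $y\in Y$. Maximality gives $c\sim p,v$. Let $b\in B$ be a non-neighbour of $c$. Then $b\sim y$ by maximality and $b\sim q$ by simpliciality. Both $b$ and $c$ are adjacent to $p$ and $q$, so neither is adjacent to $a$. Then $v$ is the centre of a claw with leaves $a,b,c$, a contradiction. The case $w_p\ge D/2$ is symmetric.

**Step 3: $D=3$.** Suppose $D\ge4$, and keep the notation of Step 2. All nodes of $A$ have weight less than $D/2$. Put $K_0=V_>\cup(V_=\setminus Q_a)$. This is a clique, since two nonadjacent nodes of $V_=\setminus Q_a$ would form with $a$ a triad heavier than $D$. It meets every root of size two, because $Q_a$ is a clique.

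A triad can meet $K_0$ only in the node $c$ of (TY) or the node $b$ of (TZ), and that node then lies in $V_>$. Obtain $K$ from $K_0$ by deleting the free nodes that lie in triads. Let $X'$ be the set of nodes of $A$ that lie in a triad meeting $K$, and put
$$\pi=\mathbb 1+\chi^K-\chi^{X'}.$$
Then $\alpha(\pi)\le3$. We check that $w(S)-\pi(S)\le D-3$ for every nonempty stable set $S$.

Suppose that $S$ misses $X'$. If $S$ is a triad, then $\pi(S)=3$. If $S$ is a pair, then $\pi(S)\ge2$, and $\pi(S)=3$ when it is a root. A node of $K$ has weight at most $D-1$. Any other node has weight at most $D/2$ or lies in a triad, so it has weight at most $D-2$.

Now let $S$ contain $y\in X'$, say $y\in Y$. By (TY) there is a triad $\{y,p,k\}$ with $k$ anchored and $w_k>D/2$. It is a bull, and by Step 2 it is not a sun. So $y$ is free. Also $w_y+w_k\le D-1$, which settles $S=\{y\}$.

- If $S=\{y,b,c\}$, then $w_b\le w_p$ and $w_c\le w_k$ by Observation 3. If $S$ is a root, then $w_c=w_k$ and $c$ is anchored, so $c\in K$ and $\pi(S)=3$. Otherwise $\pi(S)\ge2$ suffices.
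- If $S=\{y,n\}$ with $n\in K$, then $\pi(S)=2$, and $S$ is not a root because $y$ is free.
- If $S=\{y,n\}$ with $n\notin K$, we need $w_y+w_n\le D-2$. This holds if $w_n<w_k$, so we may assume that $n$ is a free node of $V_>$ in a triad. If $n\in C$, then $n\not\sim p$ by (TY), so $\{y,p,n\}$ is a triad and $w_n<w_k$ by Observation 3. If $n\in B$, then $w_n\le D-w_q-1$ by (TZ). Moreover $w_y<w_q$, since $y$ is free and $y\not\sim v$.

So $\pi$ splits off with bound 3, contradicting $D\ge4$. ∎

**Corollary 4.2.** *Let $L$ be a claw-free strip whose ends are simplicial cliques and whose middle $C$ is a clique. Every irreducible weighting of a closure of $L$ is 0/1, or has value 2 and vanishes on the added nodes. In particular, $L$ is tame.*

*Proof.* Lemma 3.5 covers the weightings of $L^2$ that are nonzero on an added node. So consider $L^1$, restricted to the support. It is claw-free, because the neighbours of $z$ form two cliques and its non-neighbours form one. Both $A_1\cup\{z\}$ and $A_2\cup\{z\}$ are simplicial.

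Suppose that the value is at least 3. By Theorem 4.1 there is a sun $\{a_1,a_2,c\}$ with $a_i\in A_i$ and $c\in C$. Apply Observation 3 with each of the two simplicial cliques as $A$. It gives partners $y_1\in A_1$ and $y_2\in A_2$ of $c$, and a partner $v\in C$ of $a_2$.

By maximality of roots, $v\sim a_1\sim y_2\sim y_1\sim a_2$. Simpliciality, used at $a_1$, $y_2$ and $y_1$ in turn, gives $v\sim y_2$, $v\sim y_1$ and $v\sim a_2$. This is a contradiction, so the value is at most 2.

If $w_z>0$, a node of weight 2 would lie in $A_1\cup A_2\cup\{z\}$. Its neighbourhood would be the union of two cliques, contrary to Lemma 2.2(e). ∎

One further graph must be treated directly. Let $M$ be the line graph of the complete graph on $\{1,\dots,6\}$, with an extra node $h$ adjacent to the ten edges that avoid 6.

**Lemma 4.3.** *Every irreducible weighting of $M$ has value at most 3.*

*Proof.* Let the value be $D\ge3$. The support contains a triad, and hence an edge at 6. So $w_h\le D-1$. Some root misses the star at 6. After extending and relabelling it, we may assume that it is $\{12,34\}$. Then $w_{56}=0$.

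Cover the edge weights by stars and odd sets of total cost $D$, as in [5]. Each member is tight at $\{12,34\}$. So the only members that can contain an edge at 6 are the stars at $1,2,3,4$ and the odd sets $126$, $346$ and $12346$. If all four stars occur, replace one copy of each by the two sets $12345$ and $12346$. This changes neither the coverage nor the cost.

If $12346$ occurs, choose it. Otherwise, for each of the pairs $\{1,2\}$ and $\{3,4\}$, choose its triangle if it occurs, and if not choose those of its two stars that occur. The chosen members have total cost $\rho\le3$. They cover each edge at 6 at most once, and exactly once if it has positive weight. Their sum, with weight $\rho-1$ on $h$, splits off with bound $\rho$. ∎

## 5. Claw-free graphs

A *composition* is a graph whose nodes are partitioned into strips and single nodes, called *spots*. Each spot carries two distinct labels. The two ends of each strip carry distinct labels, which their nodes inherit. Nodes in different parts are adjacent exactly when they share a label. A strip with $A_2=\emptyset$ is *one-ended*. A composition without strips is the line graph of a multigraph.

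We say that a strip *reduces to* a graph if that graph is obtained by reducing homogeneous pairs, each clique of which is contained in or disjoint from each end. We use the following consequence of [4, Theorem 7.2]. The brackets name the corresponding classes of that paper.

**Theorem 5.1.** [4] *Let $G$ be a connected claw-free graph that is not quasi-line and has $\alpha(G)\ge4$. Then $G$ is a composition in which the ends of each strip $L$ are simplicial cliques of $L$, and $L$ is of one of the following types:*

1. *$L$ reduces to a linear interval graph whose ends are an initial and a final segment $[\mathcal Z_1]$;*
2. *the middle of $L$ is a clique $[\mathcal Z_2,\mathcal Z_3,\mathcal Z_4]$;*
3. *$L$ is an extended gear $[\mathcal Z_5]$;*
4. *$L$ is one-ended and reduces to a folded interval graph $[\mathcal Z_6]$;*
5. *$L$ is one-ended and reduces to an induced subgraph of $M$, with $A_1$ the edges at 6 $[\mathcal Z_7]$;*
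6. *$L$ is one-ended, $\alpha(L-A_1)\le2$, and after merging twins $A_1$ is a simplicial edge whose common non-neighbours form a clique $[\mathcal Z_8]$;*
7. *$L$ is one-ended and $L-A_1$ is the union of two cliques $[\mathcal Z_9,\dots,\mathcal Z_{15}]$.*

We indicate how this form is read off from [4]. The other outcomes of the structure theorem are three-cliqued, icosahedral and antiprismatic graphs, which have stability number at most three, and fuzzy circular interval graphs, which are quasi-line. The strips of [4] carry marker nodes, which we delete. A node adjacent to both markers has no neighbour in the middle, and we make it a spot. Thickening creates twins and homogeneous pairs.

For $\mathcal Z_6$, cut the circle at the marker. In $\mathcal Z_7$, the edges $34$ and $15$ may be semiadjacent when 4 and 5 have degree two; this pair reduces to $\{34,35\}$ and $\{14,15\}$. In $\mathcal Z_8$, with the notation of [4], the simplicial edge is $d_3d_4$ and its common non-neighbours are $C\cup\{d_1\}$. In $\mathcal Z_9$, and in the hex-expansions $\mathcal Z_{10},\dots,\mathcal Z_{15}$, the non-neighbours of the marker are covered by two cliques by construction.

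Strips of types 1, 2 and 3 are tame. For type 1 this follows from Lemmas 2.3 and 3.4, because both closures reduce to folded interval graphs. For types 2 and 3 it is Corollary 4.2 and Theorem 3.6.

**Theorem 5.2.** *Let $G$ be a composition of spots and claw-free strips as in Theorem 5.1. Let $w$ be an irreducible weighting whose support is not contained in one strip. Then $w$ is 0/1 or is dominated by a multiple geared rank inequality.*

*Proof.* We first show, by induction on the number of strips, that $w$ is at most 1 on every spot. We may assume that the value is at least 2, and we delete the strips on which $w$ vanishes. By Lemma 3.2, no one-ended strip remains. If no strip remains, the theorem of Cunningham and Marsh applies.

Otherwise take any remaining strip $L$ and write $G=(H,L,e)$. The graphs $H$ and $H^e$ are compositions with fewer strips, in which $v_1,v_2,t$ are spots. The weighting $w'$ is irreducible by Theorem 3.3, and its support contains a spot. By induction it is at most 1 on all spots. This completes the induction.

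The same argument shows that $\delta=1$ for every remaining strip. So each $\hat w$ is irreducible, by Theorem 3.3, and nonzero on the added nodes. By Lemma 3.4, Corollary 4.2 and Theorem 3.6, either $w_L$ is 0/1, or $L$ is an extended gear in case (I), with $b=2$ and $w_L$ at most a geared pattern.

Let there be $k$ strips of the latter kind. Replace each of them by a simplicial edge whose endnodes have weight 1. Each replacement lowers the value by 2, and the final weighting is some $\chi^U$. Hence $w$ is dominated by the inequality (2) for this set $U$. ∎

*Proof of Theorem 1.1.* All listed inequalities are valid. It suffices to show that every irreducible weighting $w$ is dominated by one of them. A 0/1 weighting is a rank inequality, so assume that $w$ is not 0/1. By Theorems 5.1 and 5.2, we may also assume that its support lies in one strip $L$.

Types 1 and 4 are excluded by Lemmas 2.3 and 3.4. For types 2 and 3, the value is 2 by Corollary 4.2 and Theorem 3.6. For type 6 it is 2 by Lemma 3.5 if $w$ is nonzero on $A_1$, and by Lemma 2.2(d) otherwise. For types 5 and 7 it is at most 3, by Lemma 4.3 and Theorem 4.1.

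A weighting of value 2 belongs to the fourth family. If the value is 3, the support contains a triad. No node then has weight 3, since it would be the centre of a claw. So $w$ belongs to the fifth family.

In this last case $L$ has type 5 or 7, so $1\le\alpha(L-A_1)\le2$. Let $K_1$ be the set of nodes outside $L$ that carry the label of $A_1$. Since $A_1\cup K_1$ is a clique and $\alpha(G)\ge4$, some node lies outside $L\cup K_1$. Hence $G$ has a 1-join. ∎

In min-max form the result reads as follows.

**Corollary 5.3.** *Let $G$ be a connected claw-free graph that is not quasi-line and has $\alpha(G)\ge4$, and let $w\in\mathbb Z_+^V$. The maximum weight of a stable set equals the minimum sum of right-hand sides over all multisets of inequalities, from the last four families of Theorem 1.1, whose coefficient vectors add up to at least $w$. All these vectors have entries in $\{0,1,2\}$.*
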